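# Constant-Factor Rounding for Stochastic CRNA Scheduling with Handovers

Claude

*Autonomous unpublished manuscript*

We study the two-stage stochastic integer program of Sinha, Bansal, Ozaltin and Russell for staffing Certified Registered Nurse Anesthetists (CRNAs) when handovers and under-staffing are penalized. For arbitrary overlapping shifts and arbitrary costs, we round any fractional staffing plan to an integer plan without looking at the scenarios. The staffing cost grows by a factor of at most 19, and so does the recourse cost of every surgery schedule. This gives a polynomial-time 19-approximation when each shift's roster has at least one CRNA per operating room. Smaller rosters may be exceeded by a factor of at most 19.

We then drop the assumption that surgery durations are known when CRNAs are assigned. Fractional non-anticipative policies can be rounded online, with the same proviso that rosters are large enough. The loss is a factor of 6 if no shift lies strictly inside another, and at most 400 for arbitrary shifts paid at a common hourly rate. Without either condition, the integrality gap of the non-anticipative relaxation is unbounded.

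Finally, the two-stage problem is APX-hard even with large rosters. If arbitrary rosters must be respected exactly, it has a $(2+\kappa)$-approximation, where $\kappa$ is the handover cost divided by the cost of the cheapest shift. No ratio $O((1+\kappa)^{1-\epsilon})$ is possible unless P = NP.

*Key words:* CRNA Scheduling, Handovers, Stochastic Integer Programming, Approximation Algorithms, Integrality Gap, Online Rounding

## 1. Introduction

A patient whose anesthesia provider changes during surgery depends on an accurate exchange of information, and such changes are associated with worse outcomes (Saager et al. 2014, Boet et al. 2020). A department can avoid many of them by choosing its mix of shifts well. It must make that choice before it knows how long the surgeries will last.

Sinha et al. formulate this decision as Stochastic CRNA Scheduling with Handovers (SCSH). The first stage calls CRNAs on overlapping shifts. The second stage assigns them to operating rooms (ORs) and pays for each handover and each under-staffed period. Sinha et al. describe the convex hull of the assignment and handover constraints of one CRNA over two consecutive periods, and find that the tighter linear relaxation greatly shortens their Branch-and-Bound search. This raises the question of how much the linear relaxation of the whole problem can miss.

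Handovers make the question difficult. When only coverage matters, a staffing plan is summarized by the number of CRNAs on duty in each period. With handovers, it also matters whose shift contains which surgery. Deciding whether a given staff can cover one known schedule without handovers is already NP-complete (Kolen et al. 2007). A single plan must serve all scenarios, and when penalties are high, one unlikely scenario can dominate the objective.

We show that a compact linear program misses only a constant factor, provided that the rosters are large enough. The constant does not depend on the costs or on the numbers of shifts, ORs, periods and scenarios. The guarantee holds for each surgery schedule separately, including schedules that were never sampled.

We also address a limitation of the two-stage model. Its second stage knows all durations at the start of the day, whereas a coordinator may learn a duration only when the surgery ends. We prove that a constant factor survives without this foresight if the shifts are non-nested or are paid at a common hourly rate. The hospital instances of Sinha et al. satisfy both conditions.

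Section 2 discusses earlier work and lists our contributions. Section 3 defines the models and their relaxation. Sections 4 and 5 give the rounding algorithms with and without foresight. Section 6 treats binding rosters and hardness, and Section 7 concludes. The proofs are in the appendices.

## 2. Literature Review

Section 2.1 covers related scheduling models, Section 2.2 covers the methods we build on, and Section 2.3 states what is new.

### 2.1. Handovers and Interval Scheduling

Kazemian et al. (2014) and Smalley et al. (2015) reduce handovers with deterministic integer programs. Kim and Mehrotra (2015) convexify the recourse of a stochastic nurse staffing model that does not track handovers. Sinha et al. solve SCSH with a strengthened version of the Integer L-shaped Algorithm of Laporte and Louveaux (1993). Their method is exact but has no polynomial bound on its running time.

With one scenario and prohibitive penalties, SCSH asks for the cheapest set of shifts that can process given intervals. Kolen and Kroon (1994) study the complexity of such shift design problems. The closest approximation result is that of Bhatia et al. (2007), who give a constant-factor algorithm for this deterministic problem with an unlimited supply of each shift. Ren and Tang (2020) study a related deterministic problem in which machines are charged for their busy time. These algorithms choose machines for one known set of jobs. We know of no earlier constant-factor guarantee for SCSH with general shifts, even when the penalties are prohibitive.

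### 2.2. Rounding and Online Assignment

Rounding methods for stochastic covering problems are well developed (Shmoys and Swamy 2006, Byrka and Srinivasan 2018). They typically decide in which stage to cover each requirement and then call a deterministic rounding procedure. In SCSH, surgeries compete for CRNAs over time, and the set of competitors changes with the scenario.

We use several existing ideas. Our relaxation measures handovers by total variation, as in uniform metric labeling (Kleinberg and Tardos 2002). The staffing step applies the coloring of Asinowski et al. (2013) for bottomless rectangles. It is in the spirit of quasi-uniform sampling (Varadarajan 2010), which Bansal and Pruhs (2014) applied to scheduling. The dispatch rule is the earliest-end rule of Glover (1967), although its analysis for a rounded staff that is reused over time is ours.

Proposition 4 adapts the factor-4 result of Bar-Noy et al. (2001) for temporary unit jobs on linearly ordered servers. The adversary in Proposition 6 combines the halving argument of Azar et al. (1995) with the selective job terminations of Azar et al. (1994) and Bar-Noy et al. (2001).

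### 2.3. Contributions

Call the roster *ample* if every shift has at least as many CRNAs as there are ORs.

i. We round any fractional staffing plan so that its cost, and its recourse cost in every scenario, grow by a factor of at most 19 (Theorem 1). With an ample roster, this gives a 19-approximation for SCSH and for its CVaR and worst-case variants.

ii. We round fractional policies without foresight (Theorem 2). With an ample roster, the loss is 6 for non-nested shifts and 400 for a common hourly rate. For general shifts and costs, the gap is unbounded (Proposition 6).

iii. We show that the two-stage problem with an ample roster is APX-hard. For arbitrary rosters, we give a $(2+\kappa)$-approximation and show that the exponent of $\kappa$ is optimal unless P = NP (Theorem 3 and Proposition 7).

## 3. Model Formulation

Let $S$, $J$ and $T=\{1,\dots,|T|\}$ be the sets of shifts, ORs and periods. Shift $s$ is an interval $[T_s^b,T_s^e]$ of $\ell_s$ periods. It has a cost $c_s^f>0$ per CRNA and a roster $I_s$. We set $z_{st}=1$ if $s$ contains $t$, and $z_{st}=0$ otherwise. For $\mathbf x\in\mathbb R^S$, a set $A\subseteq S$ and an interval $p$, write

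$$x(A)=\sum_{s\in A}x_s,\qquad c(\mathbf x)=\sum_{s\in S}c_s^fx_s,\qquad E(p)=\{s\in S:\ p\subseteq[T_s^b,T_s^e]\}.$$

A *schedule* $\omega$ specifies disjoint intervals, called surgeries, in each OR. The parameter $\alpha_{jt}(\omega)$ indicates that OR $j$ has a surgery in period $t$. The set $J_t(\omega)$ contains the ORs in which the same surgery occupies $t$ and $t+1$. The input lists a finite set $\Omega$ of schedules with their probabilities.

A staffing plan $\mathbf n\in\mathbb Z_+^S$ calls $n_s$ CRNAs on shift $s$. Each period of each surgery is assigned either to an on-duty CRNA or to a dummy $d$, which represents under-staffing. A CRNA serves at most one OR at a time, while the dummy has no such limit. Each period assigned to $d$ costs $c^u\ge0$. Each change of provider within a surgery, including a change to or from $d$, costs $c^h\ge0$. Let $Q(\omega,\mathbf n)$ be the least cost of an assignment. The model of Sinha et al., written in terms of head counts, is

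$$(\text{SCSH})\qquad v^*=\min\{c(\mathbf n)+\mathbb E_\omega Q(\omega,\mathbf n):\ \mathbf n\in\mathbb Z_+^S,\ n_s\le |I_s|\ \ \forall s\in S\}.\tag{1}$$

No shift needs more than $|J|$ CRNAs. Indeed, whenever an OR starts using shift $s$, the other ORs hold at most $|J|-1$ of its CRNAs. Hence the bounds in (1) can be ignored when the roster is ample.

For the relaxation, let $\mathbf r\in\mathbb R_+^S$ be a fractional plan. Let $y_{jst}$ be the fraction of OR $j$ covered by $s\in S\cup\{d\}$ in period $t$, and define

$$
\begin{aligned}
\tilde Q(\omega,\mathbf r)=\min\ \ &C(\omega,\mathbf y):=c^u\sum_{j,t}y_{jdt}+c^h\sum_{t}\sum_{j\in J_t(\omega)}\ \sum_{s\in S\cup\{d\}}(y_{jst}-y_{js(t+1)})^+ &&\text{(2a)}\\
\text{s.t. }\ &\sum_{j\in J}y_{jst}\le r_sz_{st}\qquad\forall s\in S,\ t\in T, &&\text{(2b)}\\
&\sum_{s\in S\cup\{d\}}y_{jst}=\alpha_{jt}(\omega)\qquad\forall j\in J,\ t\in T,\qquad \mathbf y\ge \mathbf 0. &&\text{(2c)}
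\end{aligned}
$$

Let $\tilde v$ be the minimum of $c(\mathbf r)+\mathbb E_\omega\tilde Q(\omega,\mathbf r)$ subject to $0\le r_s\le\min\{|I_s|,|J|\}$. This is a linear program of polynomial size. Summing an integer assignment over the CRNAs of each shift gives a solution of (2) of no greater cost, so $\tilde v\le v^*$. Throughout, fractional plans are rational and satisfy $r_s\le|J|$.

To model limited information, let $\mathcal H_1,\dots,\mathcal H_{|T|}$ be partitions of $\Omega$, each refining the previous one. The cell of $\mathcal H_t$ is what is known in period $t$. It determines at least which surgeries have begun and which periods up to $t$ they occupy. A policy is *non-anticipative* if its period-$t$ decisions are constant on each cell of $\mathcal H_t$.

The multistage problem M-SCSH is (1) with the assignments restricted to non-anticipative policies. Its relaxation places the same restriction on $\mathbf y$. SCSH is the special case in which all cells are singletons.

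## 4. A Rounding Algorithm for SCSH

Rounding each shift separately does not give a constant factor.

**EXAMPLE 1.** Take $k$ shifts $[i,k+i-1]$, $i=1,\dots,k$, each of cost 1, and one surgery occupying period $k$. The plan $r_s=1/k$ has cost 1 and no recourse cost. Rounding up costs $k$, and rounding down incurs $c^u$. Calling each shift independently with probability $\gamma/k<1$ incurs an expected penalty of $(1-\gamma/k)^kc^u$, which is unbounded as $c^u$ grows.

Our algorithm cuts surgeries into pieces, selects a staff, and gives each piece to a single CRNA. The staff does not depend on the pieces.

### 4.1. Cutting Surgeries into Pieces

Fix $\eta\in(0,1)$, a schedule $\omega$ and a solution $\mathbf y$ of (2b)–(2c). For an interval $p$ within a surgery in OR $j$, let

$$f_s^p=\min_{t\in p}y_{jst}\qquad(s\in S).$$

This is the part of the fractional assignment that stays on shift $s$ throughout $p$. It vanishes outside $E(p)$. We call $p$ a *piece* if $f^p(S)>1-\eta$.

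A *cutting* divides every surgery into pieces and maximal runs of dummy periods. Its cost is $c^u$ per dummy period plus $c^h$ per boundary between consecutive parts of a surgery. If each piece is served by one CRNA, the recourse cost is at most the cost of the cutting.

**PROPOSITION 1.** *There is a random cutting of expected cost at most $C(\omega,\mathbf y)/\eta$. Whether period $t$ of a surgery is a dummy period, starts a piece, or continues a piece depends only on one initial random number and on the values of $\mathbf y$ for that surgery up to period $t$.*

Let $X$ be a set of pieces of a cutting that share a period. They lie in different ORs, so (2b) gives $\sum_{p\in X}f_s^p\le r_s$. Consequently, for any sets $A_p\subseteq S$,

$$f^p(A_p)\ge\mu\quad\forall p\in X\qquad\Longrightarrow\qquad \mu|X|\le r\Big(\bigcup_{p\in X}A_p\Big).\tag{3}$$

Thus the pieces satisfy Hall's matching condition in each period with respect to the scaled plan $\mathbf r/\mu$.

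### 4.2. Selecting the Staff

A *slab* is a set of shifts of the form

$$B(a,u,v)=\{s\in S:\ T_s^b\le a,\ \ u\le T_s^e<v\},$$

where $v=\infty$ is allowed. We ask the integer plan to be large on every slab.

**PROPOSITION 2.** *Given $\boldsymbol\rho\in\mathbb Q_+^S$, one can find $\mathbf n\in\mathbb Z_+^S$ with $c(\mathbf n)\le18\,c(\boldsymbol\rho)$, with $n_s\le\lceil18\rho_s\rceil$ for all $s$, and with*

$$6\rho(B)\le n(B)+\tfrac{21}{20}\qquad\text{for every slab }B.\tag{4}$$

*The running time is polynomial in the input size and $\rho(S)$.*

### 4.3. Dispatching

The *earliest-end rule* processes intervals in nondecreasing order of their first periods. It gives each interval to the free CRNA whose shift ends earliest, among those whose shifts contain it. The next proposition is the central step. It turns a condition on single periods into an assignment for the whole day.

**PROPOSITION 3.** *Suppose that $\mathbf n$ and $\boldsymbol\rho$ satisfy (4). Let $P$ be a finite family of intervals such that*

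$$|X|\le\rho\Big(\bigcup_{p\in X}E(p)\Big)\qquad\text{for every }X\subseteq P\text{ whose members share a period.}\tag{5}$$

*Then the earliest-end rule assigns every interval of $P$ to a CRNA of $\mathbf n$.*

The proof traces a failure backward through a sequence of fully occupied slabs. Conditions (4) and (5) then force the total weight of these slabs to grow geometrically forever, which is impossible. Propositions 1–3 together give the main result.

**THEOREM 1.** *Fix a rational $\eta\in(0,1)$. From a fractional plan $\mathbf r$, the shifts and their costs alone, one can compute in polynomial time a plan $\mathbf n\in\mathbb Z_+^S$ such that*

$$c(\mathbf n)\le\frac{18}{1-\eta}\,c(\mathbf r),\qquad n_s\le\Big\lceil\frac{18\,r_s}{1-\eta}\Big\rceil\quad\forall s\in S,$$

*and*

$$Q(\omega,\mathbf n)\le\frac1\eta\,\tilde Q(\omega,\mathbf r)\qquad\text{for every schedule }\omega,\text{ whether or not }\omega\in\Omega.$$

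*Given $\omega$, an assignment meeting this bound can be computed in polynomial time.*

Taking $\eta=1/19$ and an optimal $\mathbf r$ gives the following.

**COROLLARY 1.** *A deterministic polynomial-time algorithm finds a plan and assignments of total cost at most $19\tilde v\le19v^*$, with $n_s\le19|I_s|$ for all $s$. If the roster is ample, SCSH has a 19-approximation and $v^*\le19\tilde v$.*

Since the bound holds schedule by schedule, the expectation in (1) may be replaced by any monotone, positively homogeneous risk measure. For CVaR and for the maximum over $\Omega$, the relaxation is still a linear program, so Corollary 1 applies unchanged.

## 5. Rounding without Foresight

The earliest-end rule needs the last period of a piece when the piece begins. A non-anticipative policy does not have this information, but the fractional assignment supplies an upper bound.

Let a piece $p=[a,b]$ lie in OR $j$, and put $g_s=y_{jsa}$ for $s\in S$. Let $\tau$ be the last period for which $g(\{s:T_s^e\ge\tau\})>1-\eta$. Since $\mathbf f^p\le\mathbf g$, period $b$ has this property, so $b\le\tau$. The *window* $w_p=[a,\tau]$ is known in period $a$. Because $\mathbf g$ is supported on shifts that have begun by $a$, and $g(S)-f^p(S)<\eta$, we have

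$$g(E(w_p))>1-\eta,\qquad f^p(A)>g(A)-\eta\quad\forall A\subseteq S.\tag{6}$$

This leads to an online problem. A *request* $p$ announces a window $w_p$ in the first period of that window. It must immediately receive a free CRNA whose shift contains $w_p$. It then stays *active* until an unannounced period of the window. Given sets $A_p\subseteq E(w_p)$, we call a stream of requests *$\boldsymbol\rho$-feasible* if

$$|X|\le\rho\Big(\bigcup_{p\in X}A_p\Big)\qquad\text{for every set }X\text{ of simultaneously active requests.}\tag{7}$$

### 5.1. Non-Nested Shifts

The shifts are *non-nested* if no pair $s,s'$ satisfies $T_s^b<T_{s'}^b$ and $T_{s'}^e<T_s^e$. Shifts with a common start are non-nested, as are staggered shifts of equal length.

**PROPOSITION 4.** *Suppose that the shifts are non-nested. Given $\boldsymbol\rho$, one can compute in polynomial time a plan with $c(\mathbf n)\le4\,c(\boldsymbol\rho)$ and $n_s\le\lceil4\rho_s\rceil$ for all $s$. With this plan, an online rule serves every stream that is $\boldsymbol\rho$-feasible for $A_p=E(w_p)$.*

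### 5.2. A Common Hourly Rate

For arbitrary shifts, divide $E(w)$ into

$$L(w)=\{s\in E(w):\ell_s\ge4|w|\},\qquad K(w)=E(w)\setminus L(w).$$

**PROPOSITION 5.** *Suppose that $c_s^f$ is proportional to $\ell_s$. Given $\boldsymbol\rho$, one can compute in polynomial time a plan with $c(\mathbf n)\le176\,c(\boldsymbol\rho)$. With this plan, an online rule serves every $\boldsymbol\rho$-feasible stream in which each request announces on arrival a set $A_p\in\{L(w_p),K(w_p)\}$.*

Combining these rules with Proposition 1 gives our second main result.

**THEOREM 2.** *Let $(\gamma_1,\gamma_2)=(6,6)$ if the shifts are non-nested, or let $(\gamma_1,\gamma_2)=(400,25)$ if shift costs are proportional to shift lengths. From a fractional plan $\mathbf r$, the shifts and their costs, one can compute in polynomial time a plan $\mathbf n$ with $c(\mathbf n)\le\gamma_1c(\mathbf r)$ and the following property.*

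*Let any schedule $\omega$ and any solution $\mathbf y$ of (2b)–(2c) be revealed one period at a time. A randomized polynomial-time online rule always produces a feasible assignment for $\mathbf n$, and its expected cost is at most $\gamma_2\,C(\omega,\mathbf y)$. In the non-nested case, $n_s\le\lceil6r_s\rceil$ for all $s$.*

Applied to a non-anticipative fractional policy, the rule yields a non-anticipative integer policy.

**COROLLARY 2.** *Consider M-SCSH with an ample roster and any information structure. It has a randomized 6-approximation if the shifts are non-nested, and a randomized 400-approximation if costs are proportional to lengths. The same factors bound its integrality gap.*

Some condition on the shifts or their costs is necessary for a bounded gap.

**PROPOSITION 6.** *For every integer $\beta\ge2$, some instance of M-SCSH with an ample roster has integrality gap at least $\beta/8$.*

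## 6. Binding Rosters and Limits on Approximation

We return to the two-stage problem and require $n_s\le|I_s|$ for arbitrary rosters. Let $\kappa=c^h/\min_sc_s^f$.

**THEOREM 3.** *For arbitrary shifts, costs and rosters, a feasible solution of SCSH of cost at most $(2+\kappa)\tilde v$ can be computed in polynomial time.*

The next proposition limits how far Corollary 1 and Theorem 3 can be improved.

**PROPOSITION 7.**

*(a) SCSH is APX-hard, even with two ORs, an ample roster and costs proportional to shift lengths.*

*(b) Fix $\gamma>0$ and $\epsilon\in(0,1)$. Unless P = NP, SCSH with arbitrary rosters has no polynomial-time $\gamma(1+\kappa)^{1-\epsilon}$-approximation, even with one scenario.*

By (b), the roster proviso in Corollary 1 cannot be removed unless P = NP. Table 1 collects the results.

**Table 1. Approximation guarantees and lower bounds.**

| Model | Roster | Shifts and costs | Guarantee | Lower bound |
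|---|---|---|---|---|
| SCSH | ample | arbitrary | 19 | APX-hard |
| SCSH | arbitrary | arbitrary | $2+\kappa$ | no $O((1+\kappa)^{1-\epsilon})$ unless P = NP |
| M-SCSH | ample | non-nested | 6 | none claimed |
| M-SCSH | ample | common hourly rate | 400 | APX-hard |
| M-SCSH | ample | arbitrary | none claimed | unbounded integrality gap |

## 7. Conclusion

With an ample roster, a compact linear program determines the optimal cost of SCSH to within an absolute constant. One rounded plan attains this factor for all surgery schedules at once. For non-nested shifts or a common hourly rate, a constant factor also holds when information arrives during the day. The proofs use only that jobs and shifts are intervals, so they apply to other services that value continuity of the provider.

The constants are worst-case bounds. We have not optimized them, and they are too large to serve as staffing recommendations. We also do not treat overtime. The exact two-stage integrality gap remains open, as does the question of whether a stronger relaxation gives a constant factor for M-SCSH with arbitrary shifts and costs.

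## References

Alimonti P, Kann V (2000) Some APX-completeness results for cubic graphs. *Theoretical Computer Science* 237:123–134.

Arkin EM, Silverberg EB (1987) Scheduling jobs with fixed start and end times. *Discrete Applied Mathematics* 18(1):1–8.

Asinowski A, Cardinal J, Cohen N, Collette S, Hackl T, Hoffmann M, Knauer K, Langerman S, Lasoń M, Micek P, Rote G, Ueckerdt T (2013) Coloring hypergraphs induced by dynamic point sets and bottomless rectangles. arXiv:1302.2426.

Azar Y, Broder AZ, Karlin AR (1994) On-line load balancing. *Theoretical Computer Science* 130(1):73–84.

Azar Y, Naor J, Rom R (1995) The competitiveness of on-line assignments. *Journal of Algorithms* 18(2):221–237.

Bansal N, Pruhs K (2014) The geometry of scheduling. *SIAM Journal on Computing* 43(5):1684–1698.

Bar-Noy A, Freund A, Naor J (2001) On-line load balancing in a hierarchical server topology. *SIAM Journal on Computing* 31(2):527–549.

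Bhatia R, Chuzhoy J, Freund A, Naor J (2007) Algorithmic aspects of bandwidth trading. *ACM Transactions on Algorithms* 3(1).

Boet S, Djokhdem H, Leir SA, Théberge I, Mansour F, Etherington C (2020) Association of intraoperative anaesthesia handovers with patient morbidity and mortality: a systematic review and meta-analysis. *British Journal of Anaesthesia* 125(4):605–613.

Byrka J, Srinivasan A (2018) Approximation algorithms for stochastic and risk-averse optimization. *SIAM Journal on Discrete Mathematics* 32(1):44–63.

Glover F (1967) Maximum matching in a convex bipartite graph. *Naval Research Logistics Quarterly* 14(3):313–316.

Kazemian P, Dong Y, Rohleder TR, Helm JE, Van Oyen MP (2014) An IP-based healthcare provider shift design approach to minimize patient handoffs. *Health Care Management Science* 17:1–14.

Kim K, Mehrotra S (2015) A two-stage stochastic integer programming approach to integrated staffing and scheduling with application to nurse management. *Operations Research* 63(6):1431–1451.

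Kleinberg J, Tardos É (2002) Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *Journal of the ACM* 49(5):616–639.

Kolen AWJ, Kroon LG (1994) An analysis of shift class design problems. *European Journal of Operational Research* 79(3):417–430.

Kolen AWJ, Lenstra JK, Papadimitriou CH, Spieksma FCR (2007) Interval scheduling: a survey. *Naval Research Logistics* 54(5):530–543.

Laporte G, Louveaux FV (1993) The integer L-shaped method for stochastic integer programs with complete recourse. *Operations Research Letters* 13(3):133–142.

Ren R, Tang X (2020) Busy-time scheduling on heterogeneous machines. *Proceedings of the IEEE International Parallel and Distributed Processing Symposium*.

Saager L, Hesler BD, You J, Turan A, Mascha EJ, Sessler DI, Kurz A (2014) Intraoperative transitions of anesthesia care and postoperative adverse outcomes. *Anesthesiology* 121(4):695–706.

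Shmoys DB, Swamy C (2006) An approximation scheme for stochastic linear programming and its application to stochastic integer programs. *Journal of the ACM* 53(6):978–1012.

Sinha A, Bansal A, Ozaltin O, Russell M. A two-stage stochastic programming approach for CRNA scheduling with handovers. Manuscript.

Smalley HK, Keskinocak P, Vats A (2015) Physician scheduling for continuity: an application in pediatric intensive care. *Interfaces* 45(2):133–148.

Varadarajan K (2010) Weighted geometric set cover via quasi-uniform sampling. *Proceedings of the 42nd ACM Symposium on Theory of Computing*, 641–648.

Veinott AF, Wagner HM (1962) Optimal capacity scheduling—I. *Operations Research* 10(4):518–532.

# Appendices

## Appendix A: Proofs for Section 4

**Proof of Proposition 1.** Fix a surgery and omit its OR index. Put

$$\delta_t=y_{dt},\qquad o_t=\sum_{s\in S}(y_{st}-y_{s(t+1)})^+.$$

The handover term of (2a) between $t$ and $t+1$ is $c^h\big(o_t+(\delta_t-\delta_{t+1})^+\big)$. By (2c), $\delta_{t+1}\le\delta_t+o_t$.

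We maintain a marker $U_t\in[0,\eta)$, uniformly distributed in the first period of the surgery. All surgeries may use the same initial value.

- If $U_t<\delta_t$, then $t$ is a dummy period and $U_{t+1}=U_t$.
- Otherwise $t$ is *regular*. We obtain $U_{t+1}$ by adding $o_t$ to $U_t$ cyclically within $[\delta_t,\eta)$. The marker *wraps* if $U_t+o_t\ge\eta$.

The update is the identity on one part of $[0,\eta)$ and a rotation on the rest. Hence every $U_t$ is uniform.

Take as pieces the maximal runs of regular periods with no wrap between them. For such a run $p=[a,b]$,

$$f^p(S)\ \ge\ 1-\delta_a-\sum_{t=a}^{b-1}o_t\ \ge\ 1-U_a-\sum_{t=a}^{b-1}o_t\ =\ 1-U_b\ >\ 1-\eta,$$

so $p$ is indeed a piece.

Period $t$ is a dummy period with probability at most $\delta_t/\eta$. If $t$ is regular and there is no wrap, then $U_{t+1}=U_t+o_t\ge\delta_{t+1}$, and the piece continues. A boundary after $t$ therefore requires either a wrap or $\delta_{t+1}\le U_t<\delta_t$. These events have probabilities at most $o_t/\eta$ and $(\delta_t-\delta_{t+1})^+/\eta$. Summing over periods and surgeries gives the cost bound. The decision for period $t$ uses $\mathbf y$ only up to period $t$. □

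The next lemma is due to Asinowski et al. (2013, proof of Theorem 3.1). We include their argument because we need both of its invariants.

**LEMMA 1.** *Suppose that tokens are inserted one at a time at arbitrary positions of a list. After each insertion, one can permanently give colors from $\{1,\dots,q\}$ to some uncolored tokens so that (i) every $3q-2$ consecutive tokens include all colors, and (ii) no color occurs twice among $q$ or fewer consecutive tokens.*

**Proof.** Inserting an uncolored token preserves (ii). Suppose that some $3q-2$ consecutive tokens miss color $i$. By (ii), at most $q-1$ of the middle $q$ tokens are colored. Give color $i$ to an uncolored one. It has at least $q-1$ tokens without color $i$ on each side, so (ii) still holds. Repeat until (i) holds. □

**Proof of Proposition 2.** Let $q=7|S|$, and create $\lfloor18q\rho_s\rfloor$ tokens for each shift $s$. Order the list by $T_s^e$, keeping the tokens of each shift together. Insert the tokens in nondecreasing order of $T_s^b$ and apply Lemma 1. Let $n_s^i$ be the final number of tokens of $s$ with color $i$.

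By (ii), $n_s^i\le\lceil18\rho_s\rceil$. Now let $B=B(a,u,v)$ be a slab. When exactly the shifts with $T_s^b\le a$ have been inserted, the tokens of $B$ are consecutive. There are at least $18q\rho(B)-|S|$ of them. Dividing them into groups of $3q$ and using (i) gives

$$n^i(B)\ \ge\ \frac{18q\rho(B)-|S|}{3q}-1\ =\ 6\rho(B)-\frac{22}{21}\ \ge\ 6\rho(B)-\frac{21}{20}.$$

Thus every $\mathbf n^i$ satisfies (4). Since $\sum_i\mathbf n^i\le18q\boldsymbol\rho$, the cheapest of these $q$ plans costs at most $18c(\boldsymbol\rho)$. □

**Proof of Proposition 3.** Write $p=[a_p,b_p]$ for $p\in P$. Suppose that the rule first fails at $p_0=[a_0,b_0]$.

*Step 1: a sequence of occupied slabs.* Set $b_{-1}=\infty$. Given $p_i=[a_i,b_i]$, define

$$B_i=B(a_i,b_i,b_{i-1}),\qquad W_i=B_0\cup\dots\cup B_i.$$

Let $Y_i$ be the set of intervals held by the CRNAs of $B_i$ just before $p_i$ is processed. These intervals contain $a_i$ and were processed before $p_i$. Put $Z_i=\{p_0\}\cup Y_0\cup\dots\cup Y_i$.

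If some member of $Z_i$ ends before $b_i$, let $p_{i+1}$ be the last one processed among such members. Otherwise stop, and set $k=i$ and $Z=Z_k$. The construction stops because $b_0>b_1>\cdots$.

Every CRNA of $B_i$ is busy when $p_i$ is processed. For $i=0$, this holds because the rule fails. For $i\ge1$, the rule gave $p_i$ to a CRNA of $W_{i-1}$, whose shift ends no earlier than $b_{i-1}$. Every shift of $B_i$ contains $p_i$ and ends before $b_{i-1}$, so the rule would have preferred a free CRNA of $B_i$. The slabs $B_i$ are disjoint and $p_0$ is unassigned, so

$$|Z_i|=1+n(W_i).\tag{8}$$

Next, $p_{i+1}$ is processed before $p_i$. This is immediate if $p_{i+1}\in Y_i$. Otherwise $p_{i+1}$ belongs to $Z_{i-1}$ and ends before $b_{i-1}$, so it was a candidate when $p_i$ was chosen. Hence $a_0\ge a_1\ge\dots\ge a_k$.

*Step 2: the shifts available to $Z$.* Every $p\in Z$ has $b_p\ge b_k$. We claim that

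$$p\in Z,\quad b_i\le b_p<b_{i-1}\qquad\Longrightarrow\qquad a_p\le a_i.\tag{9}$$

This is clear for $p_0$, so let $p\in Y_h$. If $h\ge i$, then $a_p\le a_h\le a_i$. If $h<i$, then $p$ was a candidate when $p_i$ was chosen, so it was processed no later than $p_i$. This proves (9).

In the situation of (9), $p$ contains $p_i$, so $E(p)\subseteq E(p_i)$. Moreover, $E(p_i)\subseteq W_i$. Indeed, a shift $s\in E(p_i)$ has $b_h\le T_s^e<b_{h-1}$ for some $h\le i$, and $T_s^b\le a_i\le a_h$. Since the sets $W_i$ increase with $i$,

$$p\in Z,\quad b_p\ge b_i\qquad\Longrightarrow\qquad E(p)\subseteq W_i.\tag{10}$$

*Step 3: test periods.* Set $i_0=0$. For every $m\ge0$, let $t_m=a_{i_m}$. Let $i_{m+1}$ be the least $i$ with $b_i<t_m$, or $k$ if there is none. The infinite sequence $(i_m)$ is nondecreasing, because $b_i\ge b_{i_m}\ge t_m$ for $i\le i_m$. By definition,

$$b_i\ge t_m\qquad\text{for all }i<i_{m+1}.\tag{11}$$

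Let $X_m$ be the set of members of $Z$ that contain $t_m$, and put

$$\Sigma_0=0,\qquad\Sigma_m=\sum_{l=1}^m\rho(W_{i_l}).$$

Each $p\in X_m$ has $b_p\ge b_{i_{m+1}}$, since either $b_{i_{m+1}}<t_m$ or $i_{m+1}=k$. By (5) and (10),

$$|X_m|\le\rho(W_{i_{m+1}}).\tag{12}$$

In particular $\Sigma_1\ge1$, because $p_0\in X_0$.

*Step 4: counting CRNAs and slabs.* We show that $Z_{i_m}\subseteq X_0\cup\dots\cup X_m$. Certainly $Z_0\subseteq X_0$. Let $p\in Y_h$ with $i_l<h\le i_{l+1}$ and $l<m$. Then $p$ contains $a_h$, and $t_{l+1}\le a_h\le t_l$.

- If $b_p\ge t_l$, then $p\in X_l$.
- If $b_p<t_l$, then by (11) the index $i$ in (9) is at least $i_{l+1}$. Hence $a_p\le t_{l+1}\le a_h\le b_p$, and $p\in X_{l+1}$.

With (8) and (12), this gives

$$n(W_{i_m})\le\Sigma_{m+1}-1.\tag{13}$$

Also, if $i_l\le i<i_{l+1}$, then $a_i\le t_l\le b_i$ by (11), so $p_i\in X_l$. The distinct intervals $p_0,\dots,p_{i_m-1}$ therefore lie in $X_0\cup\dots\cup X_{m-1}$, and

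$$i_m\le\Sigma_m.\tag{14}$$

*Step 5: the contradiction.* Let $m\ge1$ and sum (4) over $B_0,\dots,B_{i_m}$. Using (13), (14) and $\Sigma_m\ge1$,

$$6(\Sigma_m-\Sigma_{m-1})\ \le\ \Sigma_{m+1}-1+\tfrac{21}{20}(\Sigma_m+1)\ \le\ \Sigma_{m+1}+\tfrac{11}{10}\Sigma_m.$$

Thus $\Sigma_{m+1}\ge\frac{49}{10}\Sigma_m-6\Sigma_{m-1}$. If $\Sigma_m\ge\frac52\Sigma_{m-1}$, which holds for $m=1$, then

$$\Sigma_{m+1}\ge\Big(\frac{49}{10}-\frac{12}{5}\Big)\Sigma_m=\frac52\,\Sigma_m.$$

By induction, $\Sigma_m\ge(5/2)^{m-1}$ for all $m\ge1$. This contradicts $\Sigma_m\le m\rho(S)$. □

**Proof of Theorem 1.** Apply Proposition 2 to $\boldsymbol\rho=\mathbf r/(1-\eta)$. The resulting plan $\mathbf n$ satisfies both staffing bounds.

Given $\omega$, let $\mathbf y$ solve (2). A cheapest cutting can be found by one shortest-path computation per surgery, with arcs for the possible pieces and dummy runs. By Proposition 1, its cost is at most $\tilde Q(\omega,\mathbf r)/\eta$. By (3) with $A_p=E(p)$ and $\mu=1-\eta$, its pieces satisfy (5). Proposition 3 then assigns each piece to one CRNA of $\mathbf n$. □

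## Appendix B: Proofs for Section 5

**Proof of Proposition 4.** Order the shifts so that both $T_s^b$ and $T_s^e$ are nondecreasing. In this order, lay out consecutive half-open segments of lengths $\rho_s$, starting at 0. Place a CRNA at each point of $\theta+\frac14\mathbb Z$ that lies in a segment, on the shift of that segment. Then $n_s\le\lceil4\rho_s\rceil$. As a function of $\theta\in[0,\frac14)$, the cost is a step function with $O(|S|)$ steps and mean $4c(\boldsymbol\rho)$. Choose its minimum.

For a window $w=[a,\tau]$, the shifts of $E(w)$ occupy the segment $[l,u)$, where

$$l=\rho(\{s:T_s^e<\tau\}),\qquad u=\rho(\{s:T_s^b\le a\}).$$

By (7), $D:=u-l\ge1$ for every request. The rule gives the request a free CRNA in the left half $[l,l+D/2)$.

Suppose that this first fails for request $p$. The left half contains at least $\lfloor2D\rfloor$ CRNAs, all busy. Consider a request holding one of them, with segment $[l',u')$. It arrived no later than $p$, so $u'\le u$. Its CRNA lies in its own left half, so $(l'+u')/2>l$. Hence $l'>2l-u=l-D$.

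Including $p$, we have more than $2D$ active requests whose segments lie in $[l-D,u)$. This interval has length $2D$, which contradicts (7). □

For Proposition 5 we need a covering lemma.

**LEMMA 2.** *Let $\mathcal F$ be a set of shifts whose union is $V$. One can compute in polynomial time a subset $\mathcal N\subseteq\mathcal F$ of total length at most $10|V|$ with the following property. If $w$ is an interval contained in some $\sigma\in\mathcal F$ and $|w|\le\ell_\sigma/4$, then $w$ is contained in a member of $\mathcal N$.*

**Proof.** Let $x_1$ be the first period of $V$. Given $x_i$, select the shift of $\mathcal F$ containing $x_i$ that ends last, say in period $e_i$. Let $V_i=[x_i,e_i]$, and let $x_{i+1}$ be the next period of $V$ after $e_i$, if there is one. The blocks $V_i$ partition $V$. Put $V_0=\emptyset$.

A shift of $\mathcal F$ containing $x_i$ ends by $e_i$ and cannot contain $x_{i-1}$, so it lies in $V_{i-1}\cup V_i$. The selected shifts therefore have total length at most $2|V|$. They cover every $w$ lying in one block. Every other $w$ contains some $x_i$.

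For a shift $\sigma\in\mathcal F$ containing $x_i$, define its right and left arms by

$$\lambda^+=T_\sigma^e-x_i+1\le|V_i|,\qquad\lambda^-=x_i-T_\sigma^b\le|V_{i-1}|.$$

Group the shifts with $\lambda^-\le\lambda^+$ by the integer $h\ge0$ for which $2^{-h-1}|V_i|<\lambda^+\le2^{-h}|V_i|$. From each nonempty group, select a shift with the longest left arm. These shifts have total length at most $\sum_h2^{1-h}|V_i|=4|V_i|$.

Suppose that $\sigma$ is in group $h$, that $x_i\in w\subseteq\sigma$, and that $|w|\le\ell_\sigma/4$. Then $|w|\le2^{-h-1}|V_i|$. The shift selected from group $h$ has a right arm longer than $|w|$ and a left arm at least as long as that of $\sigma$. It therefore contains $w$.

Treat the shifts with $\lambda^->\lambda^+$ symmetrically, adding length at most $4|V_{i-1}|$. Summing over $i$, the total length is at most $(2+4+4)|V|$. □

**Proof of Proposition 5.** Scale the costs so that $c_s^f=\ell_s$. We use separate staffs for the two kinds of request.

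*Case 1: $A_p=K(w_p)$.* For $h\ge0$, consider the requests with $2^h\le|w_p|<2^{h+1}$. Their sets $A_p$ lie in

$$S_h=\{s:2^h\le\ell_s<2^{h+3}\}.$$

Move the weight $\rho_s$ of each $s\in S_h$ to an inclusion-maximal member of $S_h$ that contains $s$, and call the result $\boldsymbol\rho^h$. The maximal members are non-nested. Enlarging a shift preserves the windows it contains, so these requests are $\boldsymbol\rho^h$-feasible for the sets $E(w_p)$. Proposition 4 serves them with a staff of cost at most $4c(\boldsymbol\rho^h)$.

A shift $s$ belongs to at most three sets $S_h$, and its replacements have lengths at most $8\ell_s$, $4\ell_s$ and $2\ell_s$. The total cost over all $h$ is thus at most $4\cdot14\,c(\boldsymbol\rho)=56\,c(\boldsymbol\rho)$.

*Case 2: $A_p=L(w_p)$.* For each shift $\sigma$, let

$$M(\sigma)=\rho(\{s:\ \ell_s\ge\ell_\sigma,\ s\text{ intersects }\sigma\}).$$

For $m\ge0$, let $\mathcal F_m=\{\sigma:2^m\le M(\sigma)<2^{m+1}\}$, and obtain $\mathcal N_m$ from $\mathcal F_m$ by Lemma 2. Call $2^{m+1}$ CRNAs on each shift of $\mathcal N_m$ and reserve them for level $m$.

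For a request $p$, let $\sigma_p$ be a shortest shift in $L(w_p)$. By (7), $M(\sigma_p)\ge\rho(L(w_p))\ge1$. Hence $\sigma_p\in\mathcal F_m$ for some $m$, which we call the level of $p$. By Lemma 2, some shift of $\mathcal N_m$ contains $w_p$. We give $p$ a reserved CRNA on that shift.

To see that one is free, let $X$ be the set of level-$m$ requests active in the current period $t$. Let $\sigma$ be the shortest of their shifts $\sigma_p$. Every shift in $\bigcup_{p\in X}L(w_p)$ contains $t\in\sigma$ and has length at least $\ell_\sigma$. By (7), $|X|\le M(\sigma)<2^{m+1}$.

It remains to bound the cost. Extend each shift $s$ by $\ell_s$ periods on both sides, and let $\nu_t$ be the total weight of the extended shifts containing $t$. Then $\sum_t\nu_t\le3c(\boldsymbol\rho)$. Also, $\nu_t\ge M(\sigma)$ whenever $t\in\sigma$. The staff for this case therefore costs at most

$$10\sum_{m\ge0}2^{m+1}\,|\{t:\nu_t\ge2^m\}|\ \le\ 40\sum_t\nu_t\ \le\ 120\,c(\boldsymbol\rho).$$

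The two cases together cost at most $176\,c(\boldsymbol\rho)$. □

**Proof of Theorem 2.** Generate the cutting of Proposition 1 online and treat each piece $p$ as a request with window $w_p$. In each period, first release the CRNAs whose pieces do not continue, and then assign the new pieces. If all requests are served, the expected recourse cost is at most $C(\omega,\mathbf y)/\eta$.

For non-nested shifts, take $\eta=1/6$ and $A_p=E(w_p)$. By (6), $f^p(A_p)>2/3$. By (3), the stream is $\boldsymbol\rho$-feasible for $\boldsymbol\rho=3\mathbf r/2$, whatever the random outcome. Proposition 4 serves it, with $c(\mathbf n)\le6c(\mathbf r)$ and $n_s\le\lceil6r_s\rceil$.

For proportional costs, take $\eta=1/25$. Let $A_p$ be whichever of $L(w_p)$ and $K(w_p)$ has the larger $\mathbf g$-weight, which is known when $p$ begins. By (6),

$$f^p(A_p)>\frac{1-\eta}2-\eta=\frac{11}{25}.$$

By (3), the stream is $\boldsymbol\rho$-feasible for $\boldsymbol\rho=25\mathbf r/11$. Proposition 5 serves it at a staffing cost of at most $176\cdot\frac{25}{11}\,c(\mathbf r)=400\,c(\mathbf r)$. □

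**Proof of Proposition 6.** *The instance.* Let $H=\beta^\beta$ and $D=2\beta H^2$. Take a complete ordered $D$-ary tree with $H$ nodes on each root-to-leaf path and $N$ nodes in all. Let $\pi(v)$ and $\pi'(v)$ be the preorder and postorder numbers of node $v$, counted from 1. Make each node a shift, with

$$T_v^b=\beta(\pi(v)-1)+1,\qquad T_v^e=\beta N+\pi'(v),\qquad c_v^f=D^{-\operatorname{depth}(v)}.$$

The *slot* of a leaf consists of the first $\beta$ periods of its shift. There are $2N$ ORs, and $|I_v|=2N$ for all $v$.

Each surgery starts in the slot of a leaf and carries a *label*, which is a subpath of the path from the root to that leaf. The surgery ends no later than the shift of the deepest node of its label. Let $\Omega$ consist of all labeled schedules for which spreading each surgery uniformly over its label puts load at most 2 on every shift in every period. These scenarios are equally likely. In period $t$, one knows the history through $t$ and the labels of the surgeries that have begun. Set $c^h=c^u=\beta H|\Omega|$.

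Uniform spreading is a non-anticipative fractional policy with no recourse cost for the plan $r_v=2$. The relaxation therefore has value at most $2H$. We show that no integer plan $\mathbf n$ and policy have total cost at most $\beta H/4$.

Suppose that they do. Then the policy has no recourse cost in any scenario. A surgery that has just begun may last until the end of the deepest shift $v$ of its label, so its CRNA must work at least that long. Among the shifts that have begun, only $v$ and its ancestors do. Each surgery is therefore assigned within its label or to a node above the label. In the latter case we say that it *escapes* to that node.

*Good nodes.* Call a leaf *good* if its path from the root carries at most $\beta H/2$ CRNAs. The average number over all leaves is $c(\mathbf n)\le\beta H/4$, so at least half of the leaves are good. Call an internal node good if it has at least $\beta H=D/(2H)$ good children.

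By induction, at most a fraction $h/(2H)$ of the leaves below a non-good node of height $h$ are good. The root has height $H-1$, so it is good. Every good node $u$ lies on the path of a good leaf, and hence $n_u<\beta H$.

*Forcing an escape.* In the slot of a good leaf, we play rounds $i=0,\dots,\beta-1$, one per period. Give each surgery the weight $1/|\text{label}|$, and put $\phi_i=(\beta-i)/2$. At the start of round $i$, we have a subpath $\Lambda_i$ of $\beta^{\beta-i}$ nodes with two properties:

- It has at most $\phi_i|\Lambda_i|$ free CRNAs.
- The surviving surgeries from this slot are held in $\Lambda_i$ and have total weight at most 1.

Initially, $\Lambda_0$ is the whole path. In round $i$, start $|\Lambda_i|$ surgeries with label $\Lambda_i$. The total weight is now at most 2, so these surgeries and the survivors put load at most 2 on any node.

If none escapes, at most $(\phi_i-1)|\Lambda_i|$ CRNAs remain free in $\Lambda_i$. Divide $\Lambda_i$ into $\beta$ equal subpaths. At most one holds surgeries of total weight greater than 1. Among the others, let $\Lambda_{i+1}$ have the fewest free CRNAs, and end the surgeries from this slot that are held elsewhere. The number of free CRNAs per node of $\Lambda_{i+1}$ is at most

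$$\frac{\beta}{\beta-1}(\phi_i-1)\le\phi_i-\frac12=\phi_{i+1}.$$

Since $\phi_{\beta-1}<1$, some surgery escapes by round $\beta-1$.

*Repeating the escape.* Begin at the leaf reached from the root by always taking the first good child, and force an escape, say to node $u$. Let that surgery run until period $\beta N$, and end the other surgeries from the slot. Then move to the next good child of $u$, descend through first good children to a leaf, and repeat.

The label of an escaped surgery lies in a subtree that no later path enters. All loads therefore stay at most 2, and each history we construct extends to a scenario in $\Omega$.

The next good child of $u$ always exists. While the process stays below $u$, it leaves a child of $u$ only through an escape to $u$. Each such escape occupies another CRNA of $u$ until period $\beta N$, and $n_u$ is smaller than the number of good children. The process thus visits infinitely many distinct leaves, a contradiction. The gap is at least $(\beta H/4)/(2H)=\beta/8$. □

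## Appendix C: Proofs for Section 6

**Proof of Theorem 3.** For $x_i\in[0,1]$, an integer $m$ and $\gamma\in(0,1)$,

$$\sum_ix_i\ge m-1+\gamma\qquad\Longrightarrow\qquad\sum_i\min\{1,x_i/\gamma\}\ge m.\tag{15}$$

To see this, suppose that $k$ of the terms are at least $\gamma$. If $k\ge m$, we are done. Otherwise the remaining terms sum to at least $m-1-k+\gamma$, and after division by $\gamma$ they contribute at least $m-k$.

Let $(\mathbf r,\mathbf y)$ solve the relaxation, and put

$$\theta=\frac{1+\kappa}{2+\kappa},\qquad\bar r_t=\sum_sz_{st}r_s,\qquad N_t=\lfloor\bar r_t+1-\theta\rfloor.$$

Then $N_t-1+\theta\le\bar r_t<N_t+\theta$.

*Staffing.* Let $r_s'=\lfloor r_s\rfloor+\min\{1,(r_s-\lfloor r_s\rfloor)/\theta\}$, so that $r_s'\le|I_s|$ and $r_s'\le r_s/\theta$. Split each $r_s$ into ones and a fractional part. Then (15) gives $\sum_sz_{st}r_s'\ge N_t$ for all $t$.

The matrix $(z_{st})$ has consecutive ones and is totally unimodular (Veinott and Wagner 1962). We can therefore compute an integer plan with $n_s\le|I_s|$ and $c(\mathbf n)\le c(\mathbf r)/\theta$ that has at least $N_t$ CRNAs on duty in every period $t$.

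*Under-staffing.* Fix $\omega$ and let $D_t=\sum_j\alpha_{jt}(\omega)$. By (2b)–(2c),

$$\sum_jy_{jdt}\ge D_t-\bar r_t>(D_t-N_t)-1+(1-\theta).$$

Put $\delta_{jt}=\min\{1,y_{jdt}/(1-\theta)\}$. By (15), $\sum_j\delta_{jt}\ge D_t-N_t$. For $j\in J_t(\omega)$, the innermost sum in (2a) is at least $|y_{jdt}-y_{jd(t+1)}|$. Hence

$$c^u\sum_{j,t}\delta_{jt}+c^h\sum_t\sum_{j\in J_t(\omega)}|\delta_{jt}-\delta_{j(t+1)}|\ \le\ \frac{C(\omega,\mathbf y)}{1-\theta}.\tag{16}$$

We make $\boldsymbol\delta$ integral with a time-line network in the style of Arkin and Silverberg (1987).

- There are hubs $0,\dots,|T|$. The arc from hub $t-1$ to hub $t$ has cost 0 and capacity $|J|-D_t+N_t$.
- Each surgery $[a,b]$ gives a path from hub $a-1$ to hub $b$, with one arc of capacity 1 and cost $c^u$ per period.
- The interior node of that path between periods $t$ and $t+1$ is joined to hub $t$ in both directions by arcs of cost $c^h$.

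Placing $\boldsymbol\delta$ on the surgery arcs defines a flow of value $|J|$ from hub 0 to hub $|T|$. Its cost is the left side of (16). Compute an integral flow of no greater cost, and assign to the dummy the periods whose surgery arcs carry flow. At most $N_t$ surgeries remain in each period $t$. The cost of the flow pays for all dummy periods and all changes to or from the dummy.

*Remaining handovers.* Proceed period by period. A surgery that needs a regular CRNA keeps the one it had in the previous period, if that CRNA is still on duty. The other surgeries take free on-duty CRNAs, of which there are enough. A handover between regular CRNAs then occurs only at the end of the outgoing CRNA's shift. These handovers cost at most $c^hn(S)\le\kappa\,c(\mathbf n)$.

The total cost is at most

$$\frac{1+\kappa}{\theta}\,c(\mathbf r)+\frac1{1-\theta}\,\mathbb E_\omega\tilde Q(\omega,\mathbf r)=(2+\kappa)\,\tilde v.\qquad\square$$

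**Proof of Proposition 7.** (a) Minimum vertex cover is APX-hard on cubic graphs (Alimonti and Kann 2000). Take a cubic graph on vertices $1,\dots,k$. Its minimum cover has size $\tau\ge k/2$.

Create a shift $[v,v+k-1]$ of cost 1 for each vertex $v$, and a long shift $[1,k^2]$ of cost $k$. Use two ORs and two rostered CRNAs per shift. For each edge $uv$, create a scenario with two surgeries equal to the shifts of $u$ and $v$. Add a scenario whose only surgery is $[1,k^2]$. Make the scenarios equally likely and set $c^h=c^u=3k|\Omega|$.

One long-shift CRNA, together with one CRNA for each vertex of a cover, serves every scenario with no recourse cost. Hence $v^*\le k+\tau$.

Conversely, a solution of cost $z<2k$ has no recourse cost and calls exactly one long-shift CRNA. In each edge scenario, at least one surgery must use its own vertex shift. The called vertex shifts therefore form a cover of size at most $z-k$. If $z\ge2k$, the set of all vertices is such a cover. A $(1+\epsilon)$-approximation for SCSH thus gives a cover of size at most $\tau+\epsilon(k+\tau)\le(1+3\epsilon)\tau$.

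(b) Given interval jobs and $m$ machines, each available during one interval, it is NP-complete to decide whether all jobs can be processed without preemption (Kolen et al. 2007). Only the order of the endpoints matters, so we may assume that the horizon has polynomial length.

Make each machine a shift of cost 1 with one rostered CRNA. Use a single scenario in which each job is a surgery in its own OR. Set $c^h=c^u=\kappa$, where $\kappa$ is an integer, polynomial in $m$, with $\gamma(1+\kappa)^{1-\epsilon}m<\kappa$. If the jobs can be processed, then $v^*\le m$, and the assumed algorithm returns a solution of cost less than $\kappa$. Otherwise every solution costs at least $\kappa$. The algorithm would therefore decide an NP-complete problem. □
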